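\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks[1]

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\be}{\mathbf e}
\newcommand{\qo}{q_{\rm old}}
\newcommand{\qn}{q_{\rm new}}

\title{Strong synaptic depression changes the exponent of information transfer in a chain of rivalry networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much information about stimulus contrast is carried by the switching times of a spatially extended model of perceptual rivalry. The model is an infinite chain of binary winner-take-all columns in discrete time, with depressing synapses. It starts in a uniform state, and both percepts receive random spikes at the same contrast. For an explicit open set of parameters with strong depression, the percepts of a single column up to time $T$ carry Fisher information $T^{4/3+o(1)}$. Without depression they carry at most $T^{1+o(1)}$, whatever the input gain. The smallest detectable change of contrast thus falls from at least $T^{-1/2-o(1)}$ to $T^{-2/3+o(1)}$. The lower bound on the information comes from an exact reduction to a polynuclear growth model, and is attained by counting switches. Our main result is the matching upper bound, which covers every statistic of the switching times. We prove it by a multiscale localization of the score. We also treat windows of columns, and find that a window must be wider than $T^{1/3}$ before the exponent improves.
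\end{abstract}

\begin{keywords}
binocular rivalry, short term depression, Fisher information, traveling waves, last passage percolation
\end{keywords}

\section{Introduction}

When the eyes view incompatible images, perception alternates between them at a rate that depends on contrast \cite{levelt}. The sequence of switches is therefore a code for contrast. Kilpatrick \cite{kil} asked how good this code is in competitive networks. Using simulations and fitted distributions, he argued that short term synaptic depression improves it, because depression makes dominance times less variable.

In a network driven by a fixed number of noisy spike trains, there is a ceiling on any such improvement. The input delivers Fisher information at a bounded rate. No synaptic mechanism can then bring the error in the inferred contrast below order $T^{-1/2}$ after time $T$. However, \cite{kil} closes by pointing to rivalry between extended images, where changes of dominance travel as waves \cite{wbl}. Depression has a second role there, since it breaks the symmetry between the two sides of a front and lets the front propagate \cite{bw}. Waves bring to one location the effects of input received far away. This raises the question of how much the switches at one location can reveal.

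We answer this question for an idealized network, an infinite chain of binary columns with equal contrast for the two percepts. When depression is strong, in the sense of (\ref{regime}) below, the record of one column has Fisher information $T^{4/3+o(1)}$. Up to the factor $T^{o(1)}$, this is as much as all the input spikes delivered to $T^{1/3}$ columns contain. The mutual information between contrast and record is $(\frac23+o(1))\log T$. Without depression it is at most $(\frac12+o(1))\log T$.

The lower bound rests on familiar ideas. Extended oscillating media are expected to have Kardar--Parisi--Zhang (KPZ) phase fluctuations \cite{bennett,gc}, and synchronization can improve frequency precision \cite{cross}. Our network reduces exactly to a discrete form of polynuclear growth \cite{ps}, the Bernoulli last passage model of \cite{sep}. Fluctuations of order $T^{1/3}$ are well known for that model \cite{bg,cg}, and they lead to an estimator with error about $T^{-2/3}$.

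Fluctuation exponents give no upper bound on information. An observer may use any function of the order $T$ switching times, which are strongly dependent and not Gaussian. The standard localization of geodesics shows that about $T^{5/3}$ inputs matter, and this bounds the information by $T^{5/3+o(1)}$. We close the gap between $5/3$ and $4/3$. Each input is submitted to a sequence of independent tests, on scales running from its own range of influence down to a power of $\log T$. An input that can alter the record passes all the tests, few inputs pass them, and the outcome of the tests is insensitive to the other inputs. An integration by parts turns these three facts into the bound. We know of no earlier determination of the information exponent of a single-site record in a KPZ growth model.

\section{Materials and Methods}

\subsection{Chain of competitive networks with synaptic depression}

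Each column $x\in\Z$ contains two populations, $R$ and $L$, with activities $u_R,u_L\in\{0,1\}$. Mutual inhibition within a column is strong, so $u_R+u_L=1$. The percept is $\sigma=u_R-u_L$. Synaptic resources obey the depression equation used in \cite{kil} (see \cite{tm}),
\begin{align}
\tau\,\partial_t q_j(x,t)=1-q_j(x,t)-\beta u_j(x,t)q_j(x,t),\qquad j=R,L. \label{dep}
\end{align}
Each population excites itself and the like populations of the two adjacent columns. The net signal sent by a column is thus $\zeta=q_Ru_R-q_Lu_L$.

Even and odd columns are updated alternately. Column $x$ is updated at the integer times $t\ge1$ with $x+t$ even, and holds its state on $[t,t+2)$. The population with the larger drive wins:
\begin{align}
\sigma(x,t)={\rm sign}\big[&\zeta(x-1,t-1)+\zeta(x,t-2)+\zeta(x+1,t-1) \nonumber\\
&+g\,(\xi_R(x,t)-\xi_L(x,t))\big]. \label{net}
\end{align}
A tie leaves the state unchanged. Here $g>0$ is the input gain, and the spikes $\xi_j(x,t)$ are independent Bernoulli variables whose mean $I$ is the contrast. For $t\le0$ the network rests in the winner-take-all state $u_R=1$, $q_R=1/(1+\beta)$, $q_L=1$.

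Define
\begin{align*}
\qo=\frac{1+\beta e^{-2(1+\beta)/\tau}}{1+\beta},\qquad \qn=1-e^{-4/\tau}.
\end{align*}
By (\ref{dep}), a population that has been active for two time units has $q\le\qo$. One that has been silent for four has $q\ge\qn$. By {\em strong depression} we mean
\begin{align}
3\qo<g<\qn-2\qo. \label{regime}
\end{align}
For every $\tau$, this holds on an interval of gains once $\beta$ is large enough. An example is $\tau=4$, $\beta=9$, $g=0.37$.

\subsection{Measuring information transfer}

Fix $0<I_1<I_2<1/2$ and let $I\in[I_1,I_2]$. For integers $0\le W\le T$, the observer sees the {\em record}
\begin{align*}
\mathcal R_T=\big(\sigma(x,t):|x|\le W,\ t\le T\big).
\end{align*}
The case $W=0$ is a single column. Let $P_I$ be the law of the record. Its Fisher information is $J_{T,W}(I)=\sum_r(\partial_IP_I(r))^2/P_I(r)$. Let $\mathcal M_{T,W}$ be the mutual information between $I$ and the record when $I$ is uniform on $[I_1,I_2]$.

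We use three standard inequalities. Since $\sum_r|\partial_IP_I(r)|\le J_{T,W}^{1/2}$,
\begin{align}
\|P_I-P_{I'}\|_{TV}\le|I-I'|\sup J_{T,W}^{1/2}. \label{tv}
\end{align}
Comparison with the law proportional to $\max_IP_I(r)$ \cite{sht} gives
\begin{align}
\mathcal M_{T,W}\le\log\sum_r\max_IP_I(r)\le\log\big(1+\sup J_{T,W}^{1/2}\big). \label{miup}
\end{align}
Since the Gaussian maximizes entropy at given variance, any estimator $\hat I$ gives
\begin{align}
\mathcal M_{T,W}\ge\log(I_2-I_1)-\tfrac12\log\big(2\pi e\,\E(\hat I-I)^2\big). \label{milow}
\end{align}

Throughout, $T$ is large and
\begin{align*}
\Lambda=\log T,\qquad p=I(1-I),\qquad \alpha=\frac{\sqrt p}{1+\sqrt p}<\frac13 .
\end{align*}
Positive constants $c,C$ depend only on $I_1,I_2$. We write $X\lesssim Y$ for $X\le\Lambda^CY$. An event holds {\em with overwhelming probability} (w.o.p.) if it fails with probability at most $Ce^{-c\Lambda^2}$. The lattice points in our estimates have coordinates $O(T)$. By a union bound, an estimate that holds w.o.p.\ for each choice of points holds w.o.p.\ for all choices at once.

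\subsection{Growth model and its stationary solutions}

Let $\omega_v$, $v\in\Z^2$, be independent Bernoulli($p$) variables. We call $v$ {\em marked} if $\omega_v=1$. A path takes steps $\be=(1,0)$, $\be'=(0,1)$ and $\one=(1,1)$. A diagonal step ending at $v$ has weight $\omega_v$, and other steps have weight zero. For $u\le v$, let $L(u,v)$ be the largest weight of a path from $u$ to $v$. Optimal paths are {\em geodesics}. Paths that cross share a vertex. The law of $L$ is invariant under exchange of the coordinates, and under the {\em reflection} $L(u,v)\mapsto L(-v,-u)$.

We identify $v=(i,j)$ with the update at position $x(v)=i-j$ and time $t(v)=i+j$. The {\em height} $h$ vanishes at times $-1$ and $0$, and afterwards solves
\begin{align}
h(v)=\max\{h(v-\be),\,h(v-\be'),\,h(v-\one)+\omega_v\}. \label{rec}
\end{align}
Equivalently, $h(v)=\max\{L(u,v):u\le v,\ t(u)=-1\}$. A {\em row} is a set of points with fixed $j$. We write $\nabla f(v)=f(v)-f(v-\be)$, and in $\nabla L(u,v)$ the difference acts on $v$.

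Put $\Phi(\theta)=\log(1+\sqrt p\,e^\theta)$ and $\rho=\Phi'$, so that $\rho(0)=\alpha$. A {\em stationary solution} $B$ with parameter $\theta$ is defined as follows. On a base row far below, its increments are i.i.d.\ Bernoulli($\rho(\theta)$) and independent of the marks. Above that row, $B(v)=\max_w[B(w)+L(w,v)]$, with $w$ ranging over the base row. It solves (\ref{rec}). We need two known properties.

{\bf (S1) Burke property} \cite{begg,cg}. Along any down-right path the increments of $B$ are independent. They are Bernoulli($\rho(\theta)$) on horizontal edges and Bernoulli($\rho(-\theta)$) on vertical edges.

To see this, let $(a,b)$ be the increments on the bottom and left sides of a unit cell, and $(a',b')$ those on the top and right sides. The recursion fixes $(1,0)$ and $(0,1)$. It sends $(1,1)$ to $(0,0)$ and $(0,0)$ to $(\omega,\omega)$. The stated law is preserved because it has $\P(1,1)=p\,\P(0,0)$. Induction over cells proves (S1) in a quadrant with these boundary increments. The corner can then be sent to $-\infty$ along the base row, because $a=1$ forces $b'=0$ and erases the influence of the left boundary.

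{\bf (S2) Joint stationarity} \cite{ms,fm}. Two stationary solutions with different row densities can be built on the same marks with the following property. In each row and for each $i_0$, the values of $\nabla B$ for the sparser solution at $i>i_0$ are independent of those for the denser solution at $i\le i_0$.

Indeed, the map $(1-b,a)\mapsto(a',1-b')$ is the identity, except that $(1,0)\mapsto(0,1)$ when $\omega=0$. Up to a shift, passing to the next row is thus one step of the exclusion process with jumps to the right and sequential updates from left to right. Theorem 3.2 of \cite{ms} gives a translation invariant law that is stationary for two copies driven by the same marks. The denser copy is the Bernoulli service process of a stationary queue with independent Bernoulli arrivals of smaller density. The sparser copy is the departure process, which is again Bernoulli. For jumps to the right, the time of the queue runs from right to left. Hence (S2) says that past departures are independent of future services.

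\section{Results}

We compare the network with strong depression to the same network without depression.

\begin{theorem}\label{main}
Assume {\rm(\ref{regime})} and put $V=T^{4/3}+TW$. For large $T$, all $0\le W\le T$ and all $I,I'\in[I_1,I_2]$, the following hold.
\begin{enumerate}
\item[{\rm(i)}] $(\log T)^{-C}\,V\le J_{T,W}(I)\le e^{C(\log\log T)^2}\,V$.
\item[{\rm(ii)}] Some estimator based on the record has $\E(\hat I-I)^2\le(\log T)^C/V$. Conversely, $\|P_I-P_{I'}\|_{TV}\le e^{C(\log\log T)^2}V^{1/2}|I-I'|$.
\item[{\rm(iii)}] $\mathcal M_{T,W}=\frac12\log V+O\big((\log\log T)^2\big)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{nodep}
Let $\beta=0$ and let $g>0$ be arbitrary. For large $T$, all $0\le W\le T$ and all $I\in[I_1,I_2]$,
\begin{align*}
J_{T,W}(I)\le CT(W+\log^2T),\qquad \mathcal M_{T,W}\le\tfrac12\log\big(T(W+1)\big)+C\log\log T.
\end{align*}
\end{theorem}

We first reduce the network with depression to the growth model. Next we give a general bound on Fisher information and use it to prove Theorem \ref{nodep}. The last three subsections prove Theorem \ref{main}.

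\subsection{Rivalry waves in the network with depression}

Let $t_n(x)$ be the time of the $n$th switch of column $x$. Let $\tilde t_n(x)$ be the first time at which the height at position $x$ reaches $n$.

\begin{proposition}\label{reduce}
Under {\rm(\ref{regime})}, the arrays $(t_n(x))$ and $(\tilde t_n(x)+2(n-1))$, indexed by $n\ge1$ and $x\in\Z$, have the same law.
\end{proposition}

\begin{proof}
We show by induction on time that
\begin{align}
t_n(x\pm1)\le t_n(x)+1,\qquad t_{n+1}(x)\ge t_n(x)+4. \label{inv}
\end{align}
Suppose neither inequality has been violated before time $t$. Consider an update $(x,t)$, and suppose $x$ has switched $n$ times so far. By time $t-1$ each neighbor has switched at least $n$ times. A neighbor can have made its $(n+1)$st switch only at time $t-1$, since otherwise $x$ would already have followed it. A signal sent at a switch has size at least $\qn$. Any later signal before the next switch has size at most $\qo$, as do the signals before the first switch. There are three cases.

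{\em A neighbor $y$ made its $(n+1)$st switch at time $t-1$.} If $n\ge1$, then $t_n(y)\le t-5$. Hence $t_n(x)\le t-4$, and the other neighbor $y'$ has $t_n(y')\le t-3$. For any $n$, therefore, each signal favoring the current percept of $x$ has size at most $\qo$. The other percept leads by at least $\qn-2\qo-g>0$, so $x$ switches.

{\em No neighbor is ahead, and $x$ switched at time $t-2$.} All three signals favor the current percept. Their total is at least $\qn>g$, so $x$ does not switch.

{\em No neighbor is ahead, and $x$ did not switch at time $t-2$.} All three signals favor the current percept, and none was sent at a switch. Their total lies in $(0,3\qo]$. So $x$ switches exactly when its suppressed population receives a spike and its dominant population does not. Call such an input favorable. It has probability $p$.

In each case (\ref{inv}) persists. Set $t_0(x)=-2$ for even $x$ and $t_0(x)=-3$ for odd $x$. The three cases give
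\begin{align}
t_n(x)=\min_y\big[\,|x-y|+a_n(y)\big], \label{layer}
\end{align}
where $a_n(y)$ is the first update time of $y$, not before $t_{n-1}(y)+4$, with an input favorable to the $n$th switch. By (\ref{rec}), the times $\tilde t_n$ satisfy the same relation, with marks for favorable inputs, $2$ in place of $4$, and $\tilde t_0=t_0+2$.

Influence travels at finite speed, so it suffices to compare the two systems on a ring of large even length. The event that $t_1,\dots,t_{n-1}$ take given values depends only on the inputs at $(y,t)$ with $t\le t_{n-1}(y)$. Given this event, the variables $(a_n(y)-t_{n-1}(y)-4)/2$ are therefore i.i.d.\ geometric with parameter $p$. The corresponding statement holds for $\tilde t_n$. The proposition follows from (\ref{layer}) by induction on $n$.
\end{proof}

The removal of a dead time by shifting successive levels is the dilation used in \cite{bg}. We now identify $t_n$ with $\tilde t_n+2(n-1)$, and define
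\begin{align*}
\mathcal H_T=\big(h(v):|x(v)|\le W,\ 1\le t(v)\le T\big).
\end{align*}
Since $\tilde t_n\ge2n-1$, we have $\tilde t_n\le t_n\le2\tilde t_n$. Thus $\mathcal R_T$ is a function of $\mathcal H_T$, and $\mathcal H_{T/2}$ is a function of $\mathcal R_T$. Taking a function cannot increase Fisher information, and $dp/dI$ is bounded above and below. It is therefore enough to study the information about $p$ in the height record.

\subsection{Localizing the score}

Let $\omega_z$, $z\in Z$, be finitely many independent Bernoulli($p$) variables, with $p$ in a compact subset of $(0,1)$. Let $D_zF$ be the value of $F$ with $\omega_z=1$ minus its value with $\omega_z=0$. We call $z$ {\em pivotal} for an observation $\mathcal O(\omega)$ if changing $\omega_z$ changes $\mathcal O$.

The next lemma is a discrete Malliavin integration by parts. It plays the role of the bound on total influence by the number of queried variables \cite{os}, but the weights need not come from an exploration.

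\begin{lemma}\label{loc}
Let $\varphi_z(\omega)\in[0,1]$ not depend on $\omega_z$. Suppose that $\P(z\text{ is pivotal},\ \varphi_z<1)\le\eta$ for every $z$. Then the Fisher information $J$ of $\mathcal O$ about $p$ satisfies
\begin{align*}
J\le C\sum_z\E\varphi_z^2+C\sum_{z,w}\E(D_w\varphi_z)^2+C|Z|^2\eta .
\end{align*}
\end{lemma}

\begin{proof}
Let $F$ be the score of $\mathcal O$ at $p$, regarded as a fixed function of $\omega$. Then $J=\E F^2$. Also $J=\frac{d}{dp}\E F=\sum_z\E D_zF$. Put $\chi_z=(\omega_z-p)/(p(1-p))$, so that $\E[G\chi_z]=\E D_zG$ for any $G$. Then
\begin{align*}
J=\E\Big[F\sum_z\varphi_z\chi_z\Big]+\sum_z\E\big[(1-\varphi_z)D_zF\big].
\end{align*}
Now $D_zF=0$ unless $z$ is pivotal, and $\|D_zF\|_2\le C\|F\|_2$. So the last sum is at most $C|Z|\sqrt{\eta J}$. For $z\ne w$,
\begin{align*}
\E[\varphi_z\chi_z\varphi_w\chi_w]=\E[D_w\varphi_z\,D_z\varphi_w]\le\tfrac12\E(D_w\varphi_z)^2+\tfrac12\E(D_z\varphi_w)^2,
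\end{align*}
while $\E(\varphi_z\chi_z)^2\le C\E\varphi_z^2$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsection{Purely stochastic switching}

We prove Theorem \ref{nodep}. When $\beta=0$ we have $\zeta=\sigma$. If $g\le3$, no switch ever occurs, so assume $g>3$. An update then sets $\sigma=+1$ with probability $p$ and $\sigma=-1$ with probability $p$. Otherwise it takes the majority of the column and its two neighbors. For fixed inputs this rule is monotone.

Let $\ell=\lceil\Lambda^2\rceil$, and fix an update $(x,t)$ with $t>\ell^5$. Run the rule with the true inputs on the $n=2\ell+1$ columns centered at $x$, during the last $\ell^5$ time units. Do this once with all initial and boundary values $+1$, and once with $-1$. The two outcomes $\sigma^\pm$ at $(x,t)$ enclose the true value. By symmetry, $\P(\sigma^+\ne\sigma^-)=\E\sigma^+$. We claim that
\begin{align}
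\E\sigma^+\le Ce^{-c\ell}. \label{forget}
\end{align}

Let $\pi$ be the nearest neighbor Ising measure on these columns, with $+$ boundary values and coupling $\frac14\log((1-p)/p)$. Let $\Pi_y$ be conditional expectation given all spins except the one at $y$. A column whose neighbors agree takes their value with probability $1-p$. A column whose neighbors disagree flips with probability $p$. The update at $y$ therefore has kernel
\begin{align*}
Q_y=\Pi_y+\lambda_y(1-\Pi_y),
\end{align*}
where $\lambda_y\in\{0,1-2p\}$ depends only on the neighbors. In $L^2(\pi)$ this gives
\begin{align*}
\|f\|^2-\|Q_yf\|^2\ge2p\|f-\Pi_yf\|^2\ge2p\|f-Q_yf\|^2 .
\end{align*}
Let $Q$ be a product of the $n$ kernels in any order. Applying these inequalities to each factor, and then the triangle and Cauchy--Schwarz inequalities, yields $\|f-\Pi_yf\|^2\le Cn(\|f\|^2-\|Qf\|^2)$ for every $y$.

We also have ${\rm Var}_\pi f\le Cn\sum_y\|f-\Pi_yf\|^2$. To see this, change one sample of $\pi$ into an independent one, site by site from left to right. Each intermediate configuration has law at most $C\pi$, since only one bond joins its two parts.

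Hence each sweep multiplies variances by at most $1-c\ell^{-3}$. The initial state has $\pi$-probability at least $C^{-\ell}$, so $|\E\sigma^+-\E_\pi\sigma_x|\le C^\ell e^{-c\ell^2}$. In the one-dimensional Ising model $\E_\pi\sigma_x\le Ce^{-c\ell}$. This proves (\ref{forget}).

Now consider the inputs within distance $\ell$ of the window at times up to $T$, together with those within distance $\ell^5$ at times up to $\ell^5$. There are at most $CT(W+\ell)$ of them. W.o.p.\ $\sigma^+=\sigma^-$ at every observed update after time $\ell^5$, and then no other input is pivotal. Apply Lemma \ref{loc} to the spikes, with $\varphi=1$ on this set of inputs and $\varphi=0$ elsewhere. This bounds $J_{T,W}$, and (\ref{miup}) bounds $\mathcal M_{T,W}$. Theorem \ref{nodep} is proved.

\subsection{Fluctuations of the switch count}

The estimates of this subsection are of a known type. We follow the coupling method of \cite{ejs,ego}, which rests on an identity of Rains \cite{rains}, and the comparison of increments in \cite{cp}. We include proofs because we need the estimates uniformly and for this particular model.

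For $u\le v$ with $u\neq v$, write
\begin{align*}
v-u=(n_1,n_2),\qquad M=n_1+n_2,\qquad d=n_1-n_2 .
\end{align*}
We call $\kappa(u,v)=d/M$ the {\em direction}. The centered quantities are
\begin{align*}
\bar L(u,v)=L(u,v)-\alpha M,\qquad \bar h(v)=h(v)-\alpha\,(t(v)+1).
\end{align*}

Let $B^{\theta,\theta'}$ solve (\ref{rec}) in the quadrant with corner $u$, with $B^{\theta,\theta'}(u)=0$. Its boundary increments are independent, with mean $\rho(\theta)$ on the horizontal axis and $\rho(-\theta')$ on the vertical axis. With $\mu(\theta)=n_1\rho(\theta)+n_2\rho(-\theta)$,
\begin{align}
\E\exp\big[(\theta'-\theta)B^{\theta,\theta'}(v)\big]=\exp\int_\theta^{\theta'}\mu(s)\,ds. \label{rains}
\end{align}
To prove this, split $B^{\theta,\theta'}(v)$ into the increments along the bottom and right sides of the rectangle $[u,v]$. The factor from the bottom side tilts $\theta$ to $\theta'$ and contributes $e^{n_1(\Phi(\theta')-\Phi(\theta))}$. After the tilt, (S1) applies to the right side, which contributes $e^{n_2(\Phi(-\theta)-\Phi(-\theta'))}$.

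Since $L\le B^{\theta-\delta,\theta+\delta}$, identity (\ref{rains}) with $\delta=M^{-1/3}$ gives $L(u,v)\le\mu(\theta)+\Lambda^2M^{1/3}$ w.o.p. Also $\mu(\theta)\le\alpha M+\rho'(0)\theta d+CM\theta^2$. Optimizing in $\theta$, we obtain w.o.p.
\begin{align}
\bar L(u,v)\le-c\,d^2/M+\Lambda^2M^{1/3}. \label{upper}
\end{align}

Next define
\begin{align*}
k(\theta)=\frac{\Phi''(-\theta)-\Phi''(\theta)}{\Phi''(-\theta)+\Phi''(\theta)},
\end{align*}
so that
\begin{align}
\mu'(\theta)=\tfrac12M\big(\Phi''(\theta)+\Phi''(-\theta)\big)\big(\kappa(u,v)-k(\theta)\big). \label{mup}
\end{align}
We have $k(0)=0$ and $k'(0)=-(1-2\alpha)<0$. For small $|\kappa|$, let $B_\kappa$ be a stationary solution whose parameter is the small root of $k(\theta)=\kappa$. Its row density is $\alpha+O(|\kappa|)$, and it decreases in $\kappa$.

\begin{lemma}\label{comp}
For each small $\kappa$, w.o.p.\ for all $u\le v-\be$,
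\begin{align*}
\kappa(u,v)\le\kappa-\Lambda M^{-1/3}\ &\Longrightarrow\ \nabla L(u,v)\ge\nabla B_\kappa(v),\\
\kappa(u,v)\ge\kappa+\Lambda M^{-1/3}\ &\Longrightarrow\ \nabla L(u,v)\le\nabla B_\kappa(v).
\end{align*}
\end{lemma}

\begin{proof}
Write $B^{\theta,\theta'}(v)=\max(X_\theta,X'_{\theta'})$. Here $X_\theta$ and $X'_{\theta'}$ are the maxima of $B^{\theta,\theta'}(w)+L(w,v)$ over $w$ on the horizontal and vertical axes. Couple the boundaries so that $X$ increases and $X'$ decreases with its parameter. On the event $X_\theta\ge X'_\theta$, we have $B^{\theta+\lambda,\theta+2\lambda}(v)=B^{\theta+\lambda,\theta}(v)$ for $\lambda>0$. By Cauchy--Schwarz and (\ref{rains}),
\begin{align*}
\P(X_\theta\ge X'_\theta)^2\le\E e^{\lambda B^{\theta+\lambda,\theta+2\lambda}(v)}\,\E e^{-\lambda B^{\theta+\lambda,\theta}(v)}\le\exp\Big(\lambda^2\max_{[\theta,\theta+2\lambda]}\mu'\Big).
\end{align*}
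Take $k(\theta)=\kappa$ and $\lambda=c\Lambda M^{-1/3}$. Under the first hypothesis, (\ref{mup}) bounds the right side by $e^{-c\Lambda^3}$. By (S1), w.o.p.\ $B_\kappa(v)=B_\kappa(w)+L(w,v)$ for some $w$ on the vertical axis above $u$. Then
\begin{align*}
\nabla B_\kappa(v)\le\nabla L(w,v)\le\nabla L(u,v).
\end{align*}
The last inequality holds because geodesics from $w$ to $v$ and from $u$ to $v-\be$ meet, so their ends can be exchanged.

Under the second hypothesis, the symmetric argument puts a maximizer for $v-\be$ on the horizontal axis. Both inequalities are then reversed.
\end{proof}

\begin{lemma}\label{reg}
Fix $a\ge1$. W.o.p.\ the following hold, with constants in {\rm(a)} depending on $a$.
\begin{enumerate}
\item[{\rm(a)}] If $|d|,|y|\le\Lambda^aM^{2/3}$, moving either endpoint by $y\be$ or $y\be'$, while keeping the endpoints ordered, changes $\bar L(u,v)$ by $\lesssim|y|^{1/2}$.
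\item[{\rm(b)}] $|\bar L(u,u+n\one)|\lesssim n^{1/3}$.
\item[{\rm(c)}] For $t(v)\ge-1$, we have $|\bar h(v)|\lesssim(t(v)+1)^{1/3}$. For $y\ge0$, replacing $v$ by $v+y\be$ or $v+y\be'$ changes $\bar h(v)$ by $\lesssim y^{1/2}$.
\item[{\rm(d)}] If $t(u)\ge-1$ and $h(v)=h(u)+L(u,v)$, then $|d|\lesssim M^{2/3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each statement is trivial when the lengths involved are $\lesssim1$, so we assume they are larger.

(a) By symmetry it suffices to move $v$ along its row. Lemma \ref{comp} encloses the increments between those of $B_{\pm\kappa}$, with $\kappa=6\Lambda^aM^{-1/3}$. By (S1) and Hoeffding's inequality, the change is at most $C\kappa|y|+\Lambda|y|^{1/2}\lesssim|y|^{1/2}$.

(b) The upper bound is (\ref{upper}). Let $v=u+n\one$ and $\delta=n^{-1/3}$. By (\ref{rains}), w.o.p.\ $B^{\delta,-\delta}(v)-2\alpha n\ge-\Lambda^2n^{1/3}$. Suppose the maximum defining $B^{\delta,-\delta}(v)$ is attained at $u+y\be$; the vertical case is symmetric. Hoeffding's inequality for the boundary increments gives
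\begin{align*}
-\Lambda^2n^{1/3}\le C\delta y+\Lambda y^{1/2}+\bar L(u+y\be,v).
\end{align*}
With (\ref{upper}), this forces $y\le\Lambda^2n^{2/3}$. The same inequality and (a) then give $-\bar L(u,v)\lesssim n^{1/3}$.

(c) The first bound follows from (\ref{upper}) and (b). Using (\ref{upper}) again, every maximizer $u$ for $h(v)$ has $|d|\lesssim M^{2/3}$. Let $u$ and $u'$ be maximizers for $v$ and $v+y\be$. If $y\le(t(v)+1)^{2/3}$, then
\begin{align}
L(u,v+y\be)-L(u,v)\le h(v+y\be)-h(v)\le L(u',v+y\be)-L(u',v), \label{flatcomp}
\end{align}
and (a) applies. For larger $y$, use the first bound at both points. The case of $\be'$ is symmetric.

(d) By symmetry assume $d\ge0$. We have $\bar h(u)+\bar L(u,v)\ge\bar h(u+d\be)+\bar L(u+d\be,v)$, and the last pair lies on a diagonal. By (b), (c) and (\ref{upper}), $d^2/M\lesssim d^{1/2}+M^{1/3}$. This gives $d\lesssim M^{2/3}$.
\end{proof}

In particular, the mean dominance time of a column converges to $2+1/\alpha=3+[I(1-I)]^{-1/2}$. It decreases with contrast on $(0,1/2)$, as in Levelt's fourth proposition \cite{levelt}.

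\subsection{Inferring contrast by counting switches}

We now prove the lower bound in Theorem \ref{main}(i) and construct the estimator in (ii).

{\bf One column.} Let $n=\lfloor T/4\rfloor$ and $v=n\one$. The height $h(v)$ is a function of the record of column $0$. By Lemma \ref{reg}(c),
\begin{align}
\E\big(h(v)-2\alpha n\big)^2\lesssim T^{2/3}. \label{var}
\end{align}
Solving $2\alpha n=h(v)$ for $I$, and truncating to $[I_1,I_2]$, gives an estimator with mean square error $\lesssim T^{-4/3}$.

By (\ref{var}) and the Cram\'er--Rao inequality, the bound $J_{T,W}\gtrsim T^{4/3}$ will follow from
\begin{align}
\frac{d}{dp}\E h(v)=\sum_z\E D_zh(v)\gtrsim n. \label{russo}
\end{align}
Write a geodesic for $h(v)$ as a word in horizontal steps $\mathsf E$, vertical steps $\mathsf N$ and marked diagonal steps $\mathsf D$. Since $\alpha<1/3$, w.o.p.\ at least $n/2$ letters are not $\mathsf D$. A subword that omits $\mathsf E$ or omits $\mathsf N$ has weight $(M-|d|)/2$. By (\ref{upper}) and Lemma \ref{reg}(d), such a subword has $M\lesssim1$.

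The word therefore contains at least $2r$ {\em turns} $\mathsf E\mathsf D^l\mathsf N$ or $\mathsf N\mathsf D^l\mathsf E$ with $l\ge0$, for a deterministic integer $r\gtrsim n$. The probability that some path to $v$ contains $r$ disjoint runs $\mathsf D^k$ is at most $\binom{2n+2}{r}^2p^{kr}$. This is at most $e^{-r}$ for $k=\lceil C\log\log T\rceil$. So w.o.p.\ at least $r$ turns have $l<k$.

Let $E_w$ be the event that marking $w+\one,\dots,w+k\one$ increases $h(v)$. It occurs whenever a turn with $l<k$ starts at $w$, since the turn can then be replaced by $\mathsf D^{l+1}$. Thus $\sum_w\P(E_w)\gtrsim n$. Marking the $k$ points one at a time gives
\begin{align*}
\P(E_w)\le p^{-k}\sum_{l=1}^k\E D_{w+l\one}h(v).
\end{align*}
Since $kp^{-k}\lesssim1$, summing over $w$ proves (\ref{russo}).

{\bf A window of columns.} Let $W\ge1$. Call an update $z$ with $|x(z)|<W$ and $1\le t(z)\le T/2$ {\em free} if $h(z-\be)=h(z-\be')=h(z-\one)$. The record shows which updates are free, and it reveals $\omega_z$ at each of them. Every update at which the height does not increase is free. By Lemma \ref{reg}(c), the number $N$ of free updates is therefore at least $cTW$ w.o.p.

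The sum $\sum_{z\ {\rm free}}(\omega_z-p)$ is a martingale with $O(TW)$ bounded increments. By Azuma's inequality, the fraction of free updates that are marked estimates $p$ with mean square error $\lesssim1/(TW)$. Regarded as a fixed statistic, the same sum has variance $p(1-p)\E N$, and its mean has derivative $\E N$. The Cram\'er--Rao inequality gives $J_{T,W}\ge cTW$.

Using the first construction for $W\le T^{1/3}$ and the second otherwise proves both assertions.

\subsection{Bounding the information available to any observer}

We construct weights $\varphi_z$ for Lemma \ref{loc}. A pivotal mark lies on a geodesic, so no detour around it can gain weight. We test this property at each scale separately, using disjoint sets of rows.

Let $A_0\ge\Lambda$ be a power of $\Lambda$ such that Lemma \ref{reg}(d) reads $|d|\le A_0M^{2/3}$. Set $A=100A_0$ and $m_*=\lceil A^{10}\rceil$.

{\bf The test at one scale.} Fix a point $z$ and integers $m_*\le m'\le m/2$, with $m\le T$. Put $\ell=\lfloor m^{2/3}\rfloor$ and $b=\lceil Am^{2/3}\rceil$. Define
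\begin{align*}
z_\pm(y)=z\pm m'\one+y\be,\qquad u^\pm=z-m\one\mp b\be,\qquad v^\pm=z+m\one\mp b\be,
\end{align*}
and
\begin{align*}
Y^\pm(y)=L\big(u^\pm,z_-(y)\big)+L\big(z_+(y),v^\pm\big).
\end{align*}
The {\em slack} is
\begin{align*}
s(z;m,m')=\max_\pm\ \max_{0\le y\le\ell}\big[Y^\pm(\pm y)-Y^\pm(0)\big].
\end{align*}
It measures the gain from moving to the right when the endpoints lie far to the left, and conversely. If $z$ is in row $j$, the slack depends only on the marks in rows
\begin{align}
(j-m,\,j-m']\ \cup\ (j+m',\,j+m]. \label{rows}
\end{align}
For $|y|\le\ell$, the directions of the four passage times above have absolute value between $\frac13Am^{-1/3}$ and $2Am^{-1/3}$. They are positive for those involving $u^+$ and $v^-$, and negative for those involving $u^-$ and $v^+$.

\begin{lemma}\label{pass}
There is a power $A_1\ge1$ of $\Lambda$ such that w.o.p.\ the following holds. If $h(v)=h(z)+L(z,v)$, and $t(z)$ and $t(v)-t(z)$ are both at least $16m$, then
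\begin{align*}
s(z;m,m')\le A_1(m')^{1/3}.
\end{align*}
\end{lemma}

\begin{proof}
For $|y|\le\ell$ put $Y(y)=\bar h(z_-(y))+\bar L(z_+(y),v)$. The centering terms in $Y$ add up to a constant independent of $y$. Joining $z_-(y)$ to $z_+(y)$ and using Lemma \ref{reg}(b), we get
\begin{align*}
Y(y)-\bar h(v)\lesssim(m')^{1/3}.
\end{align*}

Now take a geodesic for $h(v)$ through $z$. By Lemma \ref{reg}(d), it extends more than $m'$ rows on each side of $z$. By the same statement, it passes through points $z_-(y_-)$ and $z_+(y_+)$ with $|y_\pm|\lesssim(m')^{2/3}$. Thus
\begin{align*}
\bar h(v)=\bar h\big(z_-(y_-)\big)+\bar L\big(z_-(y_-),z_+(y_+)\big)+\bar L\big(z_+(y_+),v\big).
\end{align*}
Apply Lemma \ref{reg}(c) to the first term, (\ref{upper}) to the second, and Lemma \ref{reg}(a) to the third. This gives $\bar h(v)-Y(0)\lesssim(m')^{1/3}$. Hence
\begin{align}
Y(y)-Y(0)\lesssim(m')^{1/3},\qquad |y|\le\ell. \label{nearmax}
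\end{align}

It remains to compare $Y$ with $Y^\pm$. By Lemma \ref{reg}(d), the geodesics for $h(z_-(y))$ have directions of absolute value at most $A_0m^{-1/3}$. So do the pairs $(z_+(y),v)$. Let $\kappa=\frac16Am^{-1/3}$. Lemma \ref{comp} and the one-step case of (\ref{flatcomp}) give, at the points $z_-(y)$,
\begin{align*}
\nabla L(u^+,\cdot)\le\nabla B_\kappa\le\nabla h\le\nabla B_{-\kappa}\le\nabla L(u^-,\cdot).
\end{align*}
Now apply Lemma \ref{comp} after reflection, with the same $\pm\kappa$. Reflection reverses the order of the points $z_+(y)$, and $v^+$ has negative direction. So the increments in $y$ of
\begin{align*}
L(z_+(y),v^+),\qquad L(z_+(y),v),\qquad L(z_+(y),v^-)
\end{align*}
are also in increasing order. Adding the two comparisons gives $Y^\pm(\pm y)-Y^\pm(0)\le Y(\pm y)-Y(0)$ for $0\le y\le\ell$. The lemma follows from (\ref{nearmax}).
\end{proof}

The next estimate adapts the comparison with two independent random walks in \cite{bbs}.

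\begin{lemma}\label{rare}
For $K\ge1$, we have $\P\big(s(z;m,m')\le K\big)\lesssim K^2m^{-2/3}$.
\end{lemma}

\begin{proof}
Let $\kappa=3Am^{-1/3}$, and couple $B_\kappa$ and $B_{-\kappa}$ as in (S2). The first is the sparser. By Lemma \ref{comp}, w.o.p.
\begin{align*}
\nabla L(u^+,z_-(y))&\ge\nabla B_\kappa(z_-(y)), & 1\le y\le\ell,\\
\nabla L(u^-,z_-(y))&\le\nabla B_{-\kappa}(z_-(y)), & -\ell<y\le0.
\end{align*}
The two families on the right are independent by (S2).

Make the same construction after reflection, with independent base row data. It uses only the rows above the points $z_+(y)$, so it is independent of the first construction. There the term of $Y^+$ is compared with the denser solution on the left of $-z_+(0)$, and the term of $Y^-$ with the sparser solution on the right. So (S2) applies again.

We conclude that w.o.p.
\begin{align*}
Y^\pm(\pm y)-Y^\pm(0)\ge S^\pm(y),\qquad 0\le y\le\ell,
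\end{align*}
where $S^+$ and $S^-$ are independent random walks. Each step is the difference of two independent Bernoulli variables with means $\alpha+O(\kappa)$.

Let $R=\lfloor1/\kappa\rfloor$, so that $R^2\le\ell$ and $R\gtrsim m^{1/3}$. We may assume that $K$ is an integer smaller than $R$. The drift is $O(1/R)$, so the gambler's ruin formulas give two bounds. Each walk leaves $(-R,K+1)$ at the lower end with probability at most $CK/R$, and its mean exit time is at most $CKR$. Therefore
\begin{align*}
\P\Big(\max_{y\le\ell}S^\pm(y)\le K\Big)\le CK/R+CKR/\ell\le CK/R.
\end{align*}
Multiplying the bounds for the two walks proves the lemma.
\end{proof}

{\bf Smoothing the test.} Let $\psi$ equal $1$ on $[0,1]$ and $0$ on $[2,\infty)$, and be linear in between. With $s=s(z;m,m')$, put
\begin{align*}
K=A_1(m')^{1/3},\qquad f=\psi(s/K).
\end{align*}
We claim that
\begin{align}
\E f^2\lesssim\Big(\frac{m'}{m}\Big)^{2/3},\qquad \sum_w\E(D_wf)^2\lesssim\frac{m}{(m')^{2/3}}\Big(\frac{m'}{m}\Big)^{2/3}. \label{onescale}
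\end{align}
The first bound is Lemma \ref{rare}. For the second, note that $\E(D_wf)^2=p^{-1}\E[\omega_w(D_wf)^2]$, so we need only consider removing a mark. A removal changes $s$ by at most one. Hence $|D_wf|\le1/K$, and $D_wf=0$ unless $s\le3K$.

Choose geodesics realizing $Y^\pm(0)$ and $\max_yY^\pm(\pm y)$. These are eight paths, each with at most $m$ marks. Removing any other mark leaves $s$ unchanged. Thus
\begin{align*}
\sum_w\omega_w(D_wf)^2\le 8mK^{-2}\,\mathbf 1_{\{s\le3K\}},
\end{align*}
and Lemma \ref{rare} gives the second bound.

{\bf Combining the scales.} Let $\Delta(z)=\max(|x(z)|-W,0)$ be the distance from $z$ to the window. Set $\varphi_z=0$ unless $1\le t(z)\le T$ and $\Delta(z)\le AT^{2/3}$. For the remaining $z$, define
\begin{align*}
m_0=\Big\lfloor\tfrac1{16}\min\big\{t(z),(\Delta(z)/A)^{3/2}\big\}\Big\rfloor,\qquad m_{k+1}=\max\big\{\lceil m_k^{3/2}T^{-1/2}\rceil,\,m_*\big\}.
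\end{align*}
Stop at the first $r\ge0$ with $m_r\le2m_*$. Since $m_0\le T/16$, for $k<r$ we have
\begin{align}
m_*\le m_{k+1}\le m_k/2,\qquad m_k/m_{k+1}^{2/3}\le T^{1/3}. \label{scales}
\end{align}
Unless $m_{k+1}=m_*$, we also have $4m_{k+1}/T\le(4m_k/T)^{3/2}$. It follows that $r\le C\log\log T$.

Let $f_k$ be the smoothed test with $(m,m')=(m_k,m_{k+1})$, and put
\begin{align*}
\varphi_z=\prod_{k<r}f_k .
\end{align*}
An empty product equals one; this is the case inside the window. By (\ref{rows}), the factors depend on disjoint sets of marks, and none depends on $\omega_z$.

We check the hypothesis of Lemma \ref{loc} for the observation $\mathcal H_T$. Suppose $z$ is marked and pivotal. Then $h(v)=h(z)+L(z,v)$ for some observed $v$. On the event of Lemma \ref{reg}(d), this implies $\Delta(z)\le A(t(v)-t(z))^{2/3}$. Hence $\Delta(z)\le AT^{2/3}$ and $t(v)-t(z)\ge16m_0$. On the event of Lemma \ref{pass}, every $f_k$ then equals one. The event that $z$ is pivotal and $\varphi_z<1$ does not depend on $\omega_z$, so requiring $z$ to be marked costs only a factor $p$. We may therefore take $\eta=Ce^{-c\Lambda^2}$, with $|Z|=O(T^2)$.

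Let $\Gamma$ denote a factor of the form $e^{C(\log\log T)^2}$. Such a factor absorbs $\Lambda^{Cr}$. The tests are independent and the ratios in (\ref{onescale}) telescope. Using (\ref{scales}) and $m_r\lesssim1$, we obtain
\begin{align*}
\E\varphi_z^2\le\Gamma\,(1+m_0)^{-2/3},\qquad \sum_w\E(D_w\varphi_z)^2\le\Gamma\,T^{1/3}(1+m_0)^{-2/3}.
\end{align*}
The sum of $(1+m_0)^{-2/3}$ over the points outside the window is at most
\begin{align*}
C\sum_{t=1}^T\ \sum_{1\le\Delta\le AT^{2/3}}\Big(t^{-2/3}+\frac A\Delta\Big)\lesssim T .
\end{align*}
Inside the window there are at most $CT(W+1)$ points, and $\varphi_z$ is constant there. Lemma \ref{loc} now gives
\begin{align*}
J_{T,W}(I)\le CT(W+1)+\Gamma\,T^{4/3}.
\end{align*}
This completes the proof of Theorem \ref{main}(i). The converse in (ii) follows from (\ref{tv}). Part (iii) follows from (i), (ii), (\ref{miup}) and (\ref{milow}).

\section{Discussion}

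We have shown that strong depression changes the rate at which a chain of rivalry networks reveals contrast. Without depression, a column forgets all but the nearby inputs, and its information grows at most linearly, up to logarithms. With strong depression, a recovered population overpowers its depleted rivals in the adjacent columns, so each switch spreads as a wave. The switch count at one column then pools inputs from a region that grows with time. The upper bound shows that this count already attains the optimal exponent. The detailed pattern of dominance times can improve the resolution by at most a factor $T^{o(1)}$.

This mechanism is different from the narrowing of dominance time histograms studied in \cite{kil}. A sum of $n$ independent random dominance times fluctuates on the scale $n^{1/2}$, however narrow their distribution. In our network, Proposition \ref{reduce} and Lemma \ref{reg}(c) show that the sum of the first $n$ dominance times fluctuates by at most $n^{1/3}$ times a power of $\log n$. The gain thus comes from correlations between dominance times, which a histogram does not display.

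The model is idealized. Binary activity, discrete time and condition (\ref{regime}) make the reduction to a growth model exact. We have not proved the exponent for neural fields, for smooth firing rates, or for the weaker depression simulated in \cite{kil}. The chain must also be long compared with the range of influence: with a fixed number of columns, the information is $O(T)$ for any $\beta$.

Two natural cases remain open. When the percepts have unequal contrasts, alternate levels grow at different rates, and the stationary solutions we used are no longer available. The same difficulty arises on a two-dimensional sheet of columns. Lemma \ref{loc} applies in both settings, but the geometric estimates would have to be replaced.

\end{document}
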